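# Online Learning with Expert Advice and Bounded Overshoot of Finite-Horizon Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with $N$ experts against an oblivious opponent, where every expert keeps its average cost at most $c_0$ on each window of $\tau$ steps. The learner has no arbitrating action. With probability one, its total cost on every window may exceed the budget by at most $\Delta\sigma$, where $\sigma$ bounds the one-step cost difference between experts. We show that any $\Delta\ge1$ permits regret $\sqrt{(T/2)\ln N}$ plus a term independent of the horizon $T$. For $\sigma\le\min\{c_0,1-c_0\}$, we also show how far this can be improved. The regret is linear when $\Delta<1$. Otherwise, the additional term is exponential in $\tau/\Delta^2$, up to polynomial factors in $\tau$, and we find the exact base of the exponential for quantized costs. For two experts and $\ln\tau\ll\ln T\ll\tau$, sublinear regret has a sharp threshold at $\Delta=\sqrt{\tau/(2\ln T)}$.

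## Introduction

Kveton *et al.* (2008) asked how to combine experts that each respect a budget on windows of $\tau$ time steps. When the windows overlap, a switch between two such experts can break the budget. Their lazy learner switches rarely, and so it violates few constraints. However, a single violation can be as large as a constant fraction of the window length. The authors mention the magnitude of violations as an alternative metric. They also call for solutions that avoid *arbitration*, the use of an action known to be cheap.

This paper determines how small the *largest* violation can be made without arbitration. We require that the learner never exceeds a window budget by more than $\Delta$ units, where a unit $\sigma$ bounds the one-step cost difference between experts. We assume a single cost, full information, and an oblivious opponent. The answer is governed by the quantity

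$$H(k)=(1-k^{-2})^{-\tau/2},$$

whose logarithm is asymptotic to $\tau/(2k^2)$ for large $k$.

We make two contributions. The first is a learner that meets the requirement for every $\Delta\ge1$ and pays only an additive price for it. For every $\varepsilon\in(0,1]$, its regret is at most

$$\sqrt{(T/2)\ln N}+\tau^{O(1/\sqrt\varepsilon)}H(k)^{1+\varepsilon}\ln N .$$

Here $k=\lfloor\Delta\rfloor+1$ if all cost differences lie in $\{-\sigma,0,\sigma\}$, and $k=\Delta-\frac12$ for arbitrary costs and $\Delta\ge\frac52$. In the remaining case, the second term is $O(\tau^22^\tau\ln N)$.

The second contribution is a lower bound for $\sigma\le\min\{c_0,1-c_0\}$ and $T\ge12\tau$. The regret is linear if $\Delta<1$. If $\Delta\ge1$ and $H=H(\lfloor\Delta\rfloor+1)\ge\tau^{12}$, it is $\Omega(\min\{T,\tau^{-5}H\ln N\})$.

We start by defining the problem and reviewing related results. We then construct the learner, prove the lower bound, and combine the two to locate the critical tolerance. We close with open questions.

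## Online optimization with bounded overshoot

At each time $t\le T$, the learner sees the advice $\xi_1(t),\dots,\xi_N(t)$ and chooses an action $\theta_t\in\mathcal A$. It then observes the reward and cost functions $r_t,c_t:\mathcal A\to[0,1]$. The advice, rewards, and costs are fixed in advance. A *window* is an interval of $\tau$ consecutive steps, and the constraints are

$$g_t(\boldsymbol\theta)=\frac1\tau\sum_{\ell=t-\tau+1}^{t}c_\ell(\theta_\ell)\le c_0,\qquad t=\tau,\dots,T. \tag{1}$$

Throughout, $N\ge2$, $\tau\ge3$, $0<c_0<1$, and $0<\sigma\le1$.

An *instance* is a choice of advice, rewards, and costs in which every expert satisfies (1), and the costs of any two experts differ by at most $\sigma$ in each step. The second condition is vacuous for $\sigma=1$. An instance is *quantized* if these differences always lie in $\{-\sigma,0,\sigma\}$.

A learner is *$\Delta$-safe* on a class of instances if, on each of them and with probability one,

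$$\max_t g_t(\boldsymbol\theta)\le c_0+\Delta\sigma/\tau. \tag{2}$$

Its regret is $\max_n\sum_t r_t(\xi_n(t))-\sum_t\mathrm E[r_t(\theta_t)]$.

Much of our analysis concerns a learner that alternates between two policies $A$ and $B$. Let $\sigma d_t$ be the cost of $B$ minus the cost of $A$ at time $t$, so that $|d_t|\le1$. For an interval $I$, define

$$X_I=\sum_{t\in I:\ B\text{ played}}d_t,\qquad Y_I=-\sum_{t\in I:\ A\text{ played}}d_t,\qquad D_I=\sum_{t\in I}d_t=X_I-Y_I .$$

On $I$, the learner pays $\sigma X_I$ more than $A$, and $\sigma Y_I$ more than $B$.

Both of our bounds use the following constants, defined for real $k\ge2$:

$$\Lambda=(1-k^{-2})^{-1/2},\qquad \beta=\sqrt{\frac{k+1}{k-1}},\qquad \gamma=\Lambda\beta=\frac{k}{k-1}.$$

Thus $H(k)=\Lambda^\tau$. They satisfy

$$\Lambda\beta^d(1-d/k)\ge1\quad\text{for }|d|\le1,\quad\text{with equality at }d=\pm1. \tag{3}$$

The equalities follow by substitution, and the inequality holds because the left side is log-concave in $d$.

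## Existing work

The closest work is that of Kveton *et al.* (2008). Their bounds on the number of violations improve when the lazy learner is replaced by an algorithm with an optimal switching rate (Kalai & Vempala 2005; Geulen, Vöcking, & Winkler 2010; Altschuler & Talwar 2018). Blum and Shao (2020) use such algorithms to control a cumulative secondary loss.

Rare switching does not control (2). Suppose that a learner ignores the costs and may follow $A$ for $\tau$ steps and then $B$ for $\tau$ steps. Let $A$ always cost $c_0$. Let $B$ cost $c_0-\sigma$, except for the $\lfloor\tau/2\rfloor$ steps after the switch, when it costs $c_0+\sigma$. Both experts are feasible, but the learner overshoots by $\lfloor\tau/2\rfloor$ units. Independent sampling from a slowly changing forecaster does better, since Hoeffding's inequality gives an overshoot of $O(\sqrt{\tau\ln T})$. This bound holds only with high probability, and it exceeds our threshold by a factor of order $\ln T$.

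Another line of work, begun by Mannor and Tsitsiklis (2006), measures violations cumulatively. It includes comparators that are feasible on windows (Liakopoulos *et al.* 2019) and constraints with memory (Abdullah *et al.* 2026).

Two recent papers obtain additive regret terms under hard constraints. Braverman *et al.* (2026) consider budgets over the whole horizon and assume a null action. Hosseini, Abbasi-Yadkori, and Vakili (2026) enforce sliding-window constraints in stochastic bandits, where the feasible action sequences are known in advance. In our problem, the costs are adversarial and revealed after the action, so a safe transition cannot be planned ahead.

We borrow several ideas. Retreating to a baseline when an allowance runs out is the principle of conservative bandits (Wu *et al.* 2016). Randomizing so that a potential is insensitive to the next outcome goes back to Cover (1965). Sine potentials for confined random walks are classical (Feller 1968). The coupling that moves probability between experts is standard (Blum & Burch 2000), and so is the use of phases to obtain the dependence on $N$ in lower bounds (Ben-David, Pál, & Shalev-Shwartz 2009). To our knowledge, neither of our main bounds was known.

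## Safe online learning

Our learner changes experts through attempts that may fail but never overshoot by more than $\Delta$.

A *handover* from $A$ to $B$ is a randomized online rule that follows one of the two in each of at most $3\tau$ steps, and then either *succeeds* or *aborts*. We complete it to a policy by following $A$ before it starts, $B$ after a success, and $A$ after an abort. We require that this policy always satisfies

$$\min\{X_I,Y_I\}\le\Delta\quad\text{for every window }I. \tag{4}$$

The handover has *reliability* $q$ if it succeeds with probability at least $q$ on every sequence $(d_t)$. For quantized instances, both requirements concern only sequences in $\{-1,0,1\}$.

There is a simple handover for every $\Delta\ge1$. For $\tau-1$ steps, choose between $A$ and $B$ by a fair coin, and abort as soon as the chosen policy is strictly more expensive. After an abort, every window has $X_I\le1$. After a success, the windows that end during the handover or earlier have $X_I\le0$, and all later windows have $Y_I\le0$. The reliability is at least $2^{-\tau}$.

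### Matching a forecaster

We first show that any handover lets the learner reproduce the probabilities of a slow forecaster exactly. The learner (Figure 1) mostly follows a *home* expert, whose distribution lags behind the forecaster. It cancels the lag in isolated correction steps at random times.

> **Inputs:**
> distributions $p_1,p_2,\dots$ over the experts, revealed online
> a handover
>
> **Algorithm:**
> Draw the home expert from $p_1$. Set $L=5\tau$ and draw an offset uniformly from $\{1,\dots,L\}$. Segments of length $L$ start at the offset and every $L$ steps after it.
>
> At the first step $t$ of a segment:
> 1. Let $\mu$ be the law of the home expert given the offset. If the home is $i$, then with probability $[1-p_t(i)/\mu(i)]^+$ draw a target $j$ in proportion to $[p_t(j)-\mu(j)]^+$.
> 2. *Correction.* Follow an expert drawn from $L(p_t-o_t)$. Here $o_t(n)$ is the probability, over the offset and all other draws, that $t$ does not start a segment and expert $n$ is followed at time $t$.
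>
> At step $\tau+1$ of a segment with a target, start a handover from the home to the target. If it succeeds, the target becomes the home.
>
> Outside corrections and handovers, follow the home.
>
> **Outputs:**
> the expert $e_t$ followed at each time $t$

Figure 1: A safe learner with prescribed probabilities.

The correction draws affect no other step, so the definition of $o_t$ is not circular. Both $\mu$ and $o_t$ are determined by the data revealed before time $t$, and the learner can compute them by enumerating its own random choices.

**Proposition 1.** *Let $\Delta\ge1$, and let the handover have reliability $q$. Suppose that $p_t$ is determined by the data before time $t$, and that $p_{t+1}\ge e^{-\eta}p_t$ coordinatewise for some $0<\eta\le q/(75\tau^2)$. Then the learner in Figure 1 is well defined and $\Delta$-safe, and $P(e_t=n)=p_t(n)$ for all $t$ and $n$.*

**Proof:** Handovers occupy only steps $\tau+1,\dots,4\tau$ of a segment. Hence a window that contains a correction follows a single expert in all its other steps, and it overshoots by at most one unit. Any other window lies inside one segment or before the first. It either follows one expert or is covered by (4). This proves safety.

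Let $\delta=1/(2L)$. Since $\eta L\le q/(3L)\le q\delta/(1+\delta)$, we have

$$\bigl(1+(1-q)\delta\bigr)e^{\eta L}=(1+\delta)\Bigl(1-\frac{q\delta}{1+\delta}\Bigr)e^{\eta L}\le1+\delta. \tag{5}$$

Fix the offset. We claim that $\mu\le(1+\delta)p_t$ at the start $t$ of every segment. For the first segment, $\mu=p_1\le e^{\eta L}p_t$, and the claim follows from (5). Assume it at time $t$, and consider an expert $n$.

- If $\mu(n)\ge p_t(n)$, then $n$ is never a target. At each later step of the segment, it is followed with probability at most $\mu(n)$. It is the next home with probability at most $\mu(n)-q(\mu(n)-p_t(n))\le(1+(1-q)\delta)p_t(n)$.
- If $\mu(n)<p_t(n)$, then $n$ is the target with probability $p_t(n)-\mu(n)$. Both probabilities above are therefore at most $p_t(n)$.

Since $p_t\le e^{\eta L}p_{t+L}$, inequality (5) gives the claim at time $t+L$.

The two cases also show that, given the offset, the law of $e_{t'}$ at any step $t'$ other than a correction is at most $(1+\delta)e^{\eta L}p_{t'}\le e^{1/L}p_{t'}$. The same holds before the first segment. Each step is a correction for exactly one offset, so

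$$o_{t'}\le(1-1/L)e^{1/L}p_{t'}\le p_{t'}.$$

The entries of $o_{t'}$ sum to $1-1/L$. Thus $L(p_{t'}-o_{t'})$ is a distribution, and the overall law of $e_{t'}$ is $p_{t'}$. ■

The proposition applies to any forecaster with the stated stability. One example is fixed share (Herbster & Warmuth 1995) with small enough learning and sharing rates, whose tracking bounds then carry over unchanged.

### A nearly optimal handover

The coin-flipping handover does not benefit from a larger tolerance. The next one does.

**Proposition 2.** *Let $k=\lfloor\Delta\rfloor+1$ for quantized instances and $\Delta\ge1$, or let $k=\Delta-\frac12$ for arbitrary instances and $\Delta\ge\frac52$. For every $\varepsilon\in(0,1]$, there is a handover whose reliability satisfies*

$$1/q\le44\,\tau^{10/\sqrt\varepsilon}H(k)^{1+\varepsilon}.$$

**Proof:** If $\Delta\ge\tau$, an immediate switch satisfies (4). So assume $\Delta<\tau$.

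Let $K=k-1$ in the quantized case, and $K=1/\ln\gamma$ otherwise. The latter is the logarithmic mean of $k-1$ and $k$. In both cases,

$$k-1\le K\le k-\tfrac12,\qquad K\le\Delta,\qquad \gamma^K\le e.$$

Set $\omega=\sqrt{\varepsilon/2}\,/k$, $\psi=\arctan(\omega/\ln\beta)$, and $W=(\pi-\psi)/\omega$.

Number the steps of the handover from 1, and define

$$x_t=\max_{0\le u\le t}X_{(u,t]},\qquad y_t=\max_{0\le u\le t}Y_{(u,t]}.$$

Playing $B$ changes $x$ to $[x+d]^+$, and playing $A$ changes $y$ to $[y-d]^+$. The handover has two stages.

*Stage 1* aborts when $x_t\ge K$ or $y_t\ge W$. Otherwise, it ends at the first time $t_1$ with $t_1-X_{(0,t_1]}\ge\tau$. Since $K<\tau$, it takes at most $2\tau$ steps.

*Stage 2* tracks $Z_t=Y_{(t_1,t]}$ and $m_t=\min_{t_1\le u\le t}Z_u$. It aborts when $x_t\ge K$ or $Z_t-m_t\ge K$. Otherwise, it succeeds at the first time $t_2$ with $Z_{t_2}\le-W$ or $t_2=t_1+\tau-1$.

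We verify (4) first, and then choose the probabilities of playing $A$ and $B$.

*Safety.* Every step starts with $x<K$. It ends with $x\le K\le\Delta$ in the quantized case, and with $x<K+1\le\Delta$ otherwise. So $X_I\le\Delta$ for all windows if the handover aborts, and for all windows that end by $t_2$ if it succeeds. Consider a success and a window $I=(u,u+\tau]$ with $u+\tau>t_2$.

- If $u\le0$, then $X_I\le X_{(0,t_1]}+\tau-t_1\le0$.
- If $0<u<t_1$, then $t_2<t_1+\tau-1$. Hence $Z_{t_2}\le-W$, and $Y_I\le y_{t_1}+Z_{t_2}<0$.
- If $u\ge t_1$, then $Y_I\le Z_{t_2}-m_{t_2}<K$.

*Probabilities in stage 1.* Let $\phi(y)=\sin(\omega y+\psi)$ when the argument lies in $[0,\pi]$, and $\phi(y)=0$ otherwise. Define

$$f(x)=[K-x]^+\gamma^x,\qquad h(y)=\beta^{-y}\phi(y),\qquad \Phi_t=\Lambda^{t-X_{(0,t]}}f(x_t)h(y_t).$$

The function $h$ is log-concave and $h'(0)=0$. So it is maximal at 0 and nonincreasing on $[0,\infty)$. For arbitrary instances, $f$ is also maximal at 0. For quantized instances, the only negative value of $x+d$ is $-1$, and $f(-1)=f(0)$. Therefore, taking positive parts in the updates of $x$ and $y$ never decreases $\Phi$.

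We show that the learner can make the expected ratio $\Phi_{t+1}/\Phi_t$ at least $\cos\omega$ for every $d$. Let $z=\omega y+\psi$ and $b=\tan\omega\cot z$, so that

$$\sin(z\pm\omega)=(1\pm b)\cos\omega\sin z.$$

If $b>1/k$, play $A$. By the monotonicity of $h$ and (3), the ratio is at least

$$\Lambda h(y+1)/h(y)=\Lambda\beta^{-1}(1+b)\cos\omega\ge\cos\omega.$$

Now let $b\le1/k$, which implies $z>\omega$. We claim that

$$\phi(y-d)\ge(1-bd)\cos\omega\,\phi(y)\qquad\text{for }|d|\le1. \tag{6}$$

The right side traces the chord of the sine over $[z-\omega,z+\omega]$. If $z+\omega\le\pi$, then (6) follows from concavity. Otherwise, put $v_1=\pi-z+\omega$ and $v_2=z+\omega-\pi$, so that $0<v_2<v_1<\pi$. The value of the chord at $\pi$ is $(v_2\sin v_1-v_1\sin v_2)/(2\omega)$, which is nonpositive because $\sin v/v$ decreases. So the chord lies below the sine up to $\pi$ and is nonpositive beyond it. This proves (6).

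By (6), playing $A$ gives a ratio of at least $\cos\omega\,\Lambda\beta^d(1-bd)$. With $a=1/(K-x)>1/k$, playing $B$ gives a ratio of at least

$$\Lambda^{1-d}\gamma^d[1-ad]^+\ge\cos\omega\,\Lambda\beta^d(1-ad).$$

Play $B$ with the probability $s$ that solves $sa+(1-s)b=1/k$. By (3), the expected ratio is at least $\cos\omega$.

It follows that the expected final value of $\Phi$ is at least $(\cos\omega)^{2\tau}Kh(0)$. This value is zero after an abort. Otherwise, it is at most $\Lambda^{\tau+2}e(K-x_{t_1})h(0)$. Since $e\Lambda^2<4$,

$$\mathrm E\bigl[(1-x_{t_1}/K)\,\mathbf 1_{[\text{no abort in stage 1}]}\bigr]\ge\frac{(\cos\omega)^{2\tau}}{4H(k)}. \tag{7}$$

*Probabilities in stage 2.* Let $\nu=\tau^{1/K}$, and define

$$F=1-\nu^{x}/\tau,\qquad G=\nu^{-Z}-\nu^{-m}/\tau,\qquad \Psi=[F]^+[G]^+ .$$

The potential $\Psi$ vanishes exactly when the stage aborts. For the moment, ignore the positive part in the update of $x$ and keep $m$ fixed. Then playing $B$ subtracts $(\nu^d-1)\nu^x/\tau$ from $F$, and playing $A$ adds $(\nu^d-1)\nu^{-Z}$ to $G$. Play $B$ with the probability $s$ that solves

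$$sG\nu^x/\tau=(1-s)F\nu^{-Z}.$$

This preserves the expectation of $FG$ for every $d$.

Now restore the true updates. If $x+d<0$, a value of $F$ below 1 is replaced by $1-1/\tau$. If $Z$ reaches a new minimum, a value of $G$ below $\nu^{-Z}$ is replaced by $(1-1/\tau)\nu^{-Z}$. So each step multiplies the expectation of $\Psi$ by at least $1-1/\tau$, and the whole stage multiplies it by at least $(1-1/\tau)^{\tau-1}\ge1/e$.

Since $F$ is concave in $x$, the initial value of $\Psi$ is at least $(1-1/\tau)^2(1-x_{t_1}/K)$. Its value at a success is at most $\nu^{W+1}$. Hence stage 2 succeeds with conditional probability at least $(1-x_{t_1}/K)/(4e\nu^{W+1})$. Together with (7), this gives

$$1/q\le16e\,\tau^{(W+1)/K}H(k)(\cos\omega)^{-2\tau}.$$

Finally, $\cos^2\omega\ge1-\varepsilon/(2k^2)\ge(1-k^{-2})^{\varepsilon/2}$, so $(\cos\omega)^{-2\tau}\le H(k)^\varepsilon$. Since $k\le2K$, we also have $(W+1)/K\le2\sqrt2\pi/\sqrt\varepsilon+1\le10/\sqrt\varepsilon$. ■

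### Regret upper bound

**Proposition 3.** *For $\Delta$, $k$, $\varepsilon$, and the class of instances as in Proposition 2, there is a $\Delta$-safe learner whose regret is at most*

$$\sqrt{(T/2)\ln N}+3300\,\tau^{12/\sqrt\varepsilon}H(k)^{1+\varepsilon}\ln N .$$

*For arbitrary instances and every $\Delta\ge1$, there is a $\Delta$-safe learner whose regret is at most $\sqrt{(T/2)\ln N}+75\tau^22^\tau\ln N$.*

**Proof:** Let $p_t(n)$ be proportional to $\exp[\eta\sum_{\ell<t}r_\ell(\xi_n(\ell))]$. These distributions satisfy $p_{t+1}\ge e^{-\eta}p_t$, and their regret is at most $\ln(N)/\eta+\eta T/8$ (Cesa-Bianchi & Lugosi 2006, Theorem 2.2). Take

$$\eta=\min\bigl\{\sqrt{8\ln(N)/T},\ q/(75\tau^2)\bigr\}.$$

By Proposition 1, our learner has the same expected reward as this forecaster. Its regret is therefore at most $\sqrt{(T/2)\ln N}+75\tau^2\ln(N)/q$. Substitute the reliabilities of the two handovers. ■

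The leading term is that of the unconstrained forecaster and does not involve $\tau$. The learner also never uses $c_0$. On each window, its cost exceeds that of the most expensive expert by at most $\Delta\sigma$. So the guarantee persists when only some windows are constrained.

## Limits of safe learning

In this section, $\sigma\le\min\{c_0,1-c_0\}$ and $k=\lfloor\Delta\rfloor+1$. We fix any learner that is $\Delta$-safe on quantized instances.

### Hard instances

There are only two actions, $A$ and $B$. Time is divided into $J\le\log_2N$ phases. For each way of choosing one action per phase, some expert makes these choices, and any remaining experts are duplicates.

A phase consists of $\tau$ idle steps, at least $\tau$ active steps, and $\tau$ more idle steps. Steps after the last phase are also idle. In idle steps, all costs and rewards are zero. In active steps, $A$ costs $c_0$ and $B$ costs $c_0+\sigma d_t$, where the $d_t$ are independent and

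$$P(d_t=d)=(1-d/k)/2,\qquad d=\pm1. \tag{8}$$

From the first step at which $B$ would violate a constraint, we replace all remaining costs of the phase by zero. No window meets nonzero costs from two phases, so the result is a quantized instance.

We analyze one phase, conditioned on everything before it, and number its active steps from 1. Let $\mathcal F$ be the event that $D_I\le0$ for all active windows $I$. On $\mathcal F$, no replacement occurs, because a partly active window costs no more than some fully active one. We therefore study the run without replacement, which agrees with the true run on $\mathcal F$. Where the learner is undefined, we extend it arbitrarily.

Because $A$ spends exactly its budget, safety on an active window $I$ means that $X_I\le k-1$.

### Bold steps and escapes

Call a step $t$ *bold* if the learner plays $B$ and $X_{(u,t-1]}\ge k-1$ for some $u$ with $\max\{0,t-\tau\}\le u\le t-1$. Call an interval $I$ of fewer than $\tau$ active steps an *escape* if

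$$Y_I\le k-1\qquad\text{and}\qquad |I|-X_I-Y_I\ge\tau-2k .$$

A safe learner can take a bold step only after an escape.

**Proposition 4.** *With probability one, if a step $t>\tau$ is bold and $B$ has satisfied all constraints before $t$, then some interval $(v,t-1]$ is an escape.*

**Proof:** Fix such a history of positive probability, ending with the choice of $B$ at time $t$. Let $u$ witness that the step is bold. We extend the history through the times $t'=t,\dots,u+\tau$, with zero rewards, using the trailing idle steps as active ones if necessary.

At each time $t'>t$, select an action that the learner takes with positive conditional probability. At each time $t'\ge t$, set $d_{t'}=1$ if the action is $B$, and $d_{t'}=-1$ if it is $A$. Every such step adds one to either $X$ or $Y$.

We make one exception. If this choice would give $D_{I'}>0$ for the window $I'=(t'-\tau,t']$, we instead choose $d_{t'}\in\{-1,0\}$ so that $D_{I'}=0$, and stop. The preceding window is feasible, so $d_{t'}=-1$ always gives $D_{I'}\le0$. Hence the required choice exists, and the exception occurs only when $B$ is played.

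After the extension, set all costs to zero. This defines a fixed quantized instance on which the selected actions have positive probability, so they must satisfy (2).

If the exception never occurred, then $X_{(u,u+\tau]}\ge k$, a contradiction. So it occurred at some time $t'$, and safety gives $X_{I'}=Y_{I'}\le k-1$. Let $I=(t'-\tau,t-1]$. The extension does not decrease $Y$, so $Y_I\le k-1$. It has $\tau-|I|-1$ ordinary steps, and its last step decreases $X$ by at most one. Therefore,

$$X_I+Y_I+\tau-|I|-2\le X_{I'}+Y_{I'}\le2k-2,$$

and $I$ is an escape. ■

Next we show that an escape is unlikely unless the learner is already taking bold steps.

**Proposition 5.** *Let $2\le k\le\tau/8$ and $H=H(k)$. Fix the rewards and an interval $I$ of at most $\tau$ active steps. Then:*

*(a) $I$ is an escape without bold steps with probability at most $12\tau^2/H$;*

*(b) $I$ is an escape with at most $\tau/8$ plays of $B$ with probability at most $3H^{-1/4}$;*

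*(c) $I$ has no bold step and at least $\tau/2$ plays of $B$ with probability at most $9\tau^2H^{-1/2}$;*

*(d) if $|I|=\tau$, then $D_I>0$ with probability at most $1/H$.*

**Proof:** By the equalities in (3), the distribution (8) satisfies

$$\mathrm E[\Lambda\beta^d(1-ad)]=1\quad\text{for every real }a. \tag{9}$$

Let $n_A$ and $n_B$ count the plays of the two actions in $I$, and define

$$U=\Lambda^{n_A}\beta^{-Y_I},\qquad V=\Lambda^{n_B-X_I}\,\mathbf 1_{[\text{no bold step in }I]}.$$

We reveal $I$ one step at a time. By (9) with $a=0$, $U$ is a martingale, so $\mathrm E[U]=1$.

Let $x$ be the largest value of $X$ on a suffix, possibly empty, of the revealed part. Until a bold step occurs, $B$ is played only when $x\le k-2$, and so $x\le k-1$. Let

$$\hat f(x)=(k-1-x)\gamma^x\quad\text{for }0\le x\le k-2,\qquad \hat f(k-1)=1/\tau.$$

Consider a play of $B$ that is not bold. The expression $(k-1-x)\gamma^x$ takes the same value at $-1$ and $0$. So (9) with $a=1/(k-1-x)$ gives

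$$\mathrm E\bigl[\Lambda^{1-d}\hat f([x+d]^+)\bigr]\le\hat f(x)+1/\tau\le(1+1/\tau)\hat f(x).$$

A bold step sets $V$ to zero, and a play of $A$ changes neither $V$ nor $x$. Hence both $V\hat f(x)$ and $UV\hat f(x)$ have final expectation at most $e(k-1)$. Since $\hat f\ge1/\tau$,

$$\mathrm E[V]\le3\tau^2,\qquad \mathrm E[UV]\le3\tau^2 .$$

Each claim now follows from Markov's inequality and the bounds $1\le\Lambda\le\beta$, $\beta^k\le3$, and $\gamma^k\le4$.

In case (a),

$$UV=\Lambda^{|I|-X_I-Y_I}(\beta/\Lambda)^{-Y_I}\ge\Lambda^{\tau-2k}(\beta/\Lambda)^{-k}=H\gamma^{-k}\ge H/4.$$

In case (b), $2|I|\ge|I|-X_I-Y_I\ge\tau-2k$, so $|I|\ge3\tau/8$. Thus $n_A\ge\tau/4$ and $U\ge H^{1/4}/3$. In case (c), $X_I\le k-1$, so $V\ge H^{1/2}/3$. In case (d), $\beta^{D_I}>1$, while $\mathrm E[\beta^{D_I}]=1/H$. ■

### Regret lower bound

**Proposition 6.** *Let $\sigma\le\min\{c_0,1-c_0\}$ and $T\ge12\tau$. Every learner that is $\Delta$-safe on quantized instances has the following regret on some quantized instance with two actions.*

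*(i) If $0\le\Delta<1$, the regret is at least $T/10$.*

*(ii) If $\Delta\ge1$ and $H=H(\lfloor\Delta\rfloor+1)\ge\tau^{12}$, the regret is at least*

$$\frac1{800}\min\Bigl\{T,\ \frac{H\ln N}{\tau^5}\Bigr\}.$$

**Proof:** All rewards not specified below are zero.

(i) Here $k=1$, so $d_t=-1$ always and every play of $B$ is bold. An escape is nonempty because $\tau\ge3$, and it contains no play of $A$ because $Y_I\le0$. By Proposition 4, the learner cannot change from $A$ to $B$ at any active step after $\tau$.

Use one phase with $T-2\tau$ active steps, and let $M=\lfloor T/3\rfloor-\tau\ge T/5$. In the first instance, $A$ earns 1 in each of the active steps $\tau+1,\dots,\tau+M$. In the second, $B$ additionally earns 1 in each of the next $2M$ steps. Let $w$ be the probability that the learner never plays $A$ while $A$ is rewarded. The two regrets are at least $wM$ and $(1-w)M$, so one of them is at least $T/10$.

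(ii) We have $12\ln\tau\le\ln H\le\tau/k^2$ and $k\ge2$. This implies $\tau\ge200$ and $k\le\tau/8$. Let $M$ be the largest multiple of $2\tau$ that does not exceed $\min\{T/6,H/\tau^5\}$. Give each phase $5M$ active steps, so that its length is at most $6M$.

In each of the first $M$ active steps, $A$ earns 1. In each of the other $4M$, $B$ earns $\chi$. The bit $\chi$ is drawn independently for each phase, with $P(\chi=1)=1/32$. Let $S_1$ and $S_2$ count the plays of $B$ in these two parts of the true run. The expected regret of the phase against its better action is

$$\mathrm E[S_1]+\tfrac1{32}\bigl(3M-\mathrm E[S_2\mid\chi=1]\bigr). \tag{10}$$

Let $\mathcal C$ be the event that the first part contains $\tau$ consecutive steps that are not bold, and let $w=1-P(\mathcal C)$. This event is independent of $\chi$. We collect the error probabilities in

$$\delta=\frac{5M}{H}+\frac{60M\tau^3}{H}+3\tau^2H^{-1/4}+9\tau^2H^{-1/2}\le\frac18 .$$

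By Proposition 5(d), the first term bounds the probability that $\mathcal F$ fails.

Divide the first part into blocks of length $2\tau$. If $\mathcal F$ holds and $\mathcal C$ fails, the second half of each block contains a bold step. By Proposition 4, the block then contains an escape, which is one of at most $\tau^2$ intervals. By Proposition 5(b), each block has more than $\tau/8$ plays of $B$ with probability at least $w-\delta$. Hence

$$\mathrm E[S_1]\ge(w-\delta)M/16 .$$

Now suppose that both $\mathcal F$ and $\mathcal C$ hold. If any bold step follows the $\tau$ steps given by $\mathcal C$, then the first such step is preceded by an escape without bold steps. By Proposition 5(a) and a union bound over $5M\tau$ intervals, this has probability at most $60M\tau^3/H$. Otherwise, the second part has no bold step.

Divide the second part into blocks of length $\tau$. By the preceding paragraph and Proposition 5(c), given $\chi=1$, each block has at most $\tau/2$ plays of $B$ with probability at least $1-w-\delta$. Hence

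$$\mathrm E[S_2\mid\chi=1]\le2M(1+w+\delta).$$

When we substitute both bounds into (10), the terms in $w$ cancel. The expected regret of the phase is at least $M(1-4\delta)/32\ge M/64$.

Use $J=\min\{\lfloor\log_2N\rfloor,\lfloor T/(6M)\rfloor\}$ phases. Some expert takes the better action in every phase, so their regrets add. Since $M\ge\frac12\min\{T/6,H/\tau^5\}$, we have $JM\ge\frac1{12}\min\{T,H\tau^{-5}\ln N\}$. The claimed bound therefore holds on average over our instances, and so it holds for one of them. ■

If $\sigma$ exceeds $\sigma_0=\min\{c_0,1-c_0\}$, a learner that is $\Delta$-safe on all instances is also $(\Delta\sigma/\sigma_0)$-safe for the unit $\sigma_0$. Proposition 6 applies with this tolerance. So for fixed $c_0$, the exponent has order $\tau/\Delta^2$ even when $\sigma=1$.

### The critical tolerance

For quantized costs, Propositions 3 and 6 involve the same function $H$. For example, one unit of tolerance has the additive price $(4/3)^{\tau/2+o(\tau)}\ln N$ at horizons of at least this size. For arbitrary costs, the two exponents agree asymptotically as $\Delta$ grows.

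Let $R^*$ be the infimum of the worst-case regret over $\Delta$-safe learners on a given class of instances.

**Proposition 7.** *Let $N=2$ and $\sigma\le\min\{c_0,1-c_0\}$. Let $\tau\to\infty$ and $\ln T/\ln\tau\to\infty$. Suppose that, for some $\alpha\in[0,\infty)$, one of the following holds:*

*(i) the class consists of the quantized instances, $\Delta\ge1$, and $\ln H(\lfloor\Delta\rfloor+1)/\ln T\to\alpha$;*

*(ii) the class consists of all instances, $\Delta\to\infty$, and $\tau/(2\Delta^2\ln T)\to\alpha$.*

*Then*

$$R^*=T^{\min\{1,\max\{1/2,\alpha\}\}+o(1)}.$$

*If $\alpha>1$, then eventually $R^*\ge T/800$.*

**Proof:** In both cases, the values of $H$ in Propositions 3 and 6 are $T^{\alpha+o(1)}$, and every fixed power of $\tau$ is $T^{o(1)}$. The upper bound follows from Proposition 3 with arbitrarily small $\varepsilon$, and from $R^*\le T$.

If $\alpha>0$, then eventually $H\ge\tau^{12}$, and Proposition 6 gives $R^*\ge\min\{T,T^{\alpha+o(1)}\}/800$. Finally, zero costs and independent fair-coin rewards give the classical bound $R^*=\Omega(\sqrt T)$ (Cesa-Bianchi & Lugosi 2006, Section 3.7). ■

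Thus, for $\ln\tau\ll\ln T\ll\tau$, the critical tolerance is $\Delta=\sqrt{\tau/(2\ln T)}$. In terms of the average cost, it corresponds to the budget

$$c_0+\frac{\sigma}{\sqrt{2\tau\ln T}}.$$

Any smaller constant multiple of this margin forces linear regret, and any larger one permits sublinear regret. A margin $\sqrt2$ times the critical one already permits regret $T^{1/2+o(1)}$.

## Conclusions

Against an oblivious opponent, feasible experts can be combined without arbitration so that no window ever exceeds its budget by more than one step's cost difference. The regret grows only by a term independent of the horizon. When $\sigma\le\min\{c_0,1-c_0\}$, we determined the exponential rate of this term exactly for quantized costs, and asymptotically in $\Delta$ for arbitrary costs.

Several questions remain. First, our correction probabilities are computed by enumeration, and we do not give an efficient implementation. Second, the exact constant in the exponent is open when $\sigma>\min\{c_0,1-c_0\}$. Third, our lower bound concerns safety with probability one, and it would be interesting to know how much a small failure probability helps.

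## References

Abdullah, M.; Iosifidis, G.; Elayoubi, S. E.; and Chahed, T. 2026. Constrained online convex optimization with memory and predictions. arXiv:2603.21375.

Altschuler, J., and Talwar, K. 2018. Online learning over a finite action set with limited switching. In *Proceedings of the 31st Conference on Learning Theory*, 1569–1573.

Ben-David, S.; Pál, D.; and Shalev-Shwartz, S. 2009. Agnostic online learning. In *Proceedings of the 22nd Conference on Learning Theory*.

Blum, A., and Burch, C. 2000. On-line learning and the metrical task system problem. *Machine Learning* 39(1):35–58.

Blum, A., and Shao, H. 2020. Online learning with primary and secondary losses. In *Advances in Neural Information Processing Systems 33*.

Braverman, M.; Liu, J.; Mao, J.; Schneider, J.; and Xue, E. 2026. Optimally pacing budget spending and learning. arXiv:2610.11074.

Cesa-Bianchi, N., and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

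Cover, T. 1965. Behavior of sequential predictors of binary sequences. In *Transactions of the 4th Prague Conference on Information Theory, Statistical Decision Functions, Random Processes*.

Feller, W. 1968. *An Introduction to Probability Theory and Its Applications*, volume 1, 3rd edition. Wiley.

Geulen, S.; Vöcking, B.; and Winkler, M. 2010. Regret minimization for online buffering problems using the weighted majority algorithm. In *Proceedings of the 23rd Conference on Learning Theory*.

Herbster, M., and Warmuth, M. 1995. Tracking the best expert. In *Proceedings of the 12th International Conference on Machine Learning*, 286–294.

Hosseini, S. M. H.; Abbasi-Yadkori, Y.; and Vakili, S. 2026. Linear bandits under exact sliding-window constraints. arXiv:2610.08745.

Kalai, A., and Vempala, S. 2005. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71(3):291–307.

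Kveton, B.; Yu, J. Y.; Theocharous, G.; and Mannor, S. 2008. Online learning with expert advice and finite-horizon constraints. In *Proceedings of the 23rd AAAI Conference on Artificial Intelligence*.

Liakopoulos, N.; Destounis, A.; Paschos, G.; Spyropoulos, T.; and Mertikopoulos, P. 2019. Cautious regret minimization: Online optimization with long-term budget constraints. In *Proceedings of the 36th International Conference on Machine Learning*.

Mannor, S., and Tsitsiklis, J. 2006. Online learning with constraints. In *Proceedings of the 19th Conference on Learning Theory*, 529–543.

Wu, Y.; Shariff, R.; Lattimore, T.; and Szepesvári, C. 2016. Conservative bandits. In *Proceedings of the 33rd International Conference on Machine Learning*.
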